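# Sublinear Dependence on 1/ε for Unconstrained Nested Logit Assortment Optimization with Bounded Dissimilarity Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how quickly a near-optimal assortment can be found under the nested logit model when any set of products may be offered. The problem is NP-hard by reduction from Subset Sum, and under the Strong Exponential Time Hypothesis (SETH), no approximation scheme for Subset Sum has an exponent of $1/\varepsilon$ below one. We show that the assortment problem does not inherit this barrier. Consider $m$ nests of $n$ products, arbitrary no-purchase weights, and dissimilarity parameters at most $\bar\gamma$, where $\bar\gamma\ge1$. Our randomized algorithm finds a $(1-\varepsilon)$-optimal assortment with probability at least $9/10$, using $\tilde O(m(n+(\bar\gamma^2/\varepsilon)^{7/8}))$ arithmetic operations in expectation. It rests on the smoothness of the parameterized subproblem of each nest, which allows total preference weights to be matched only to within about $\sqrt\varepsilon$. Under SETH, the exponent cannot be lowered below $1/2$. Under the same hypothesis, it cannot be below one if a space constraint is added, or if the dependence on $\bar\gamma$ must be polylogarithmic.

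*Keywords:* combinatorial optimization, assortment optimization, nested logit, fractional programming, approximation scheme.

## 1. Introduction

A firm that selects an assortment must anticipate how its customers substitute between products. The nested logit model describes this behavior in two stages: the choice of a nest, followed by the choice of a product in it. Revenue maximization under this model is easy in the classical case. It becomes NP-hard when products can be synergistic, or when customers can abandon a nest after entering it [11]. This paper concerns the cost of accuracy in the hard cases.

### 1.1. Problem definition

There are $m$ nests, each with products $N=\{1,\dots,n\}$. Product $k$ of nest $i$ has revenue $r_{ik}\ge0$ and preference weight $v_{ik}>0$. Nest $i$ has dissimilarity parameter $\gamma_i>0$ and no-purchase weight $v_{i0}\ge0$. The outside option has weight $V_0\ge0$. For $S\subseteq N$, write

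$$V_i(S)=v_{i0}+\sum_{k\in S}v_{ik},\qquad R_i(S)=\sum_{k\in S}r_{ik}v_{ik}.$$

The *Assortment Optimization Problem under the Nested Logit model* (AOPNL) is

$$Z=\max_{S_1,\dots,S_m\subseteq N}\Pi(S_1,\dots,S_m),\qquad \Pi=\frac{\sum_i V_i(S_i)^{\gamma_i-1}R_i(S_i)}{V_0+\sum_i V_i(S_i)^{\gamma_i}},$$

where a nest with $V_i(S_i)=0$ contributes nothing. We assume that some revenue and some no-purchase weight (possibly $V_0$) are positive. Otherwise, a single product of highest revenue is optimal.

Let $\bar\gamma=\max\{1,\gamma_1,\dots,\gamma_m\}$, and let $U\ge2$ be such that all nonzero revenues and weights lie in $[1/U,U]$. Arithmetic operations, comparisons and evaluations of powers have unit cost. We round only numbers of polynomial magnitude. The notation $\tilde O$ hides factors polynomial in $\log(mnU\bar\gamma/\varepsilon)$.

### 1.2. Motivation and main contribution

Alfandari, Hassanzadeh and Ljubić [2] solve the AOPNL exactly through a parameterized subproblem for each nest. They prove this subproblem NP-hard by placing the target of a Subset Sum instance at the maximum of a smooth function. Near such a maximum, missing the target by a fraction $x$ costs only a fraction of order $x^2$. This raises a question: *is the AOPNL cheaper to approximate than the problem that makes it hard?* For bounded dissimilarity parameters, and assuming SETH, the answer is yes.

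**Theorem 1.** *For every $\varepsilon\in(0,1)$, a randomized algorithm returns, with probability at least $9/10$, assortments with $\Pi\ge(1-\varepsilon)Z$. Its expected running time is*

$$\tilde O\Big(m\big(n+(\bar\gamma^2/\varepsilon)^{7/8}\big)\Big).$$

Smoothness lets us describe partial solutions by lists of about $\varepsilon^{-1/2}$ assortments. Merging two such lists pair by pair would still cost $1/\varepsilon$, so we develop two faster merging procedures. One is a convolution algorithm, suited to a few large merges. The other uses convex hulls, and is suited to many small merges because its error does not grow with their number.

Section 2 reduces Theorem 1 to the construction of lists, and Section 3 constructs them. Section 4 gives lower bounds, and Section 5 concludes. Two longer proofs are in the Appendix.

### 1.3. Related literature

Davis et al. [11] identified the NP-hard cases and gave candidate assortments with performance guarantees. Désir et al. [12] and Segev [17] developed fully polynomial-time approximation schemes for capacitated versions, the latter for general model parameters. Under SETH, no scheme that handles a space constraint has an exponent of $1/\varepsilon$ below one (Proposition 7). We know of no earlier scheme with exponent below one for the NP-hard cases of the AOPNL.

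Schemes for knapsack problems have improved rapidly. Knapsack can be approximated in time $\tilde O(n+\varepsilon^{-2})$ [6, 16], and Partition in time $\tilde O(n+\varepsilon^{-1})$ [7]. Allowing a small violation of the capacity makes Knapsack subquadratic [8]. More recently, $(\min,+)$-convolution was solved in subquadratic time [3], and such gains were shown to transfer to Knapsack [9]. Under SETH, none of these exponents can drop below one [1]. Table 1 summarizes the situation.

Table 1: Exponent of $1/\varepsilon$ in approximation schemes

| Problem | Upper bound | Lower bound under SETH |
|---|---|---|
| Knapsack | below 2 [3, 9] | 1 [1] |
| Partition | 1 [7] | 1 [1] |
| AOPNL with a space constraint | a constant [17] | 1 (Proposition 7) |
| AOPNL, fixed $\bar\gamma\ge2$ | **7/8** (Theorem 1) | 1/2 (Proposition 7) |

We borrow several tools. The decomposition by nest and the use of revenue thresholds come from [11, 2], and similar thresholds appear in [8]. The two-stage random partition is Bringmann's [4]. Our lists are related to Dudley's approximation of convex bodies [13], and the analysis of the hull procedure is a Shapley–Folkman argument [19].

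The convolution procedure follows Chi et al. [10] in counting modulo a random prime and then subtracting false matches. Their bound for monotone sequences and the near-convex bound of [5] do not help directly, since our sequences can have quadratic range and be far from convex. We locate the false matches by linearization and lattice-point enumeration, in the spirit of Elkies [14]. This gives exponent $5/3$, compared with the exponent $1.834$ reported for general sequences in [20].

## 2. Fractional programming approach

### 2.1. Approximate parametric search

Dropping the nest index, the parameterized subproblem of [2] is

$$\text{(NLAPP)}\qquad \max_{S\subseteq N} f(S,\lambda),\qquad f(S,\lambda)=V(S)^{\gamma-1}\big(R(S)-\lambda V(S)\big),$$

with $f=0$ if $V(S)=0$. Note that $\Pi\ge\lambda$ if and only if $\sum_i f_i(S_i,\lambda)\ge\lambda V_0$. Since $f$ may be negative, we measure error through the parameter. An assortment $\hat S$ is an *$\varepsilon$-solution at $\lambda$* if

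$$f(\hat S,(1-\varepsilon)\lambda)\ge\max_S f(S,\lambda).$$

**Proposition 1.** *Assortments with $\Pi\ge(1-\varepsilon)^2Z$ can be found by computing $\varepsilon$-solutions of all nests at $\tilde O(1)$ values of $\lambda$.*

*Proof.* If $\lambda\le Z$ and every $\hat S_i$ is an $\varepsilon$-solution, then $\sum_i f_i(\hat S_i,(1-\varepsilon)\lambda)\ge\lambda V_0$. Hence $\Pi(\hat S)\ge(1-\varepsilon)\lambda$.

Start with $\lambda_u=U$ and $\lambda_l=(2U)^{-4\bar\gamma}/m$. As incumbent, offer one product of positive revenue, which earns at least $\lambda_l$. Test $\lambda=\sqrt{\lambda_l\lambda_u}$. If $\Pi(\hat S)\ge(1-\varepsilon)\lambda$, make $\hat S$ the incumbent and set $\lambda_l=\lambda$. Otherwise, set $\lambda_u=\lambda$.

Throughout, $Z\le\lambda_u$ and the incumbent earns at least $(1-\varepsilon)\lambda_l$. Each test halves $\log(\lambda_u/\lambda_l)$, and we stop when $\lambda_l\ge(1-\varepsilon)\lambda_u$. □

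### 2.2. Reformulation of the subproblem

Consider products with weights $w_k>0$ and real profits $p_k$, and write $w(S)$ and $p(S)$ for their sums. Given a set $S^*$, let $d(S)=w(S)-w(S^*)$. We call $(S^*,\sigma)$ a *supported pair* if $w(S^*)\le1$, $|\sigma|\le1$ and

$$p(S)\le p(S^*)+\sigma d(S)+\tfrac14 d(S)^2\qquad\text{for all }S\subseteq N.\tag{1}$$

The *loss* of $S$ with respect to this pair is

$$\Lambda(S)=p(S^*)-p(S)+\sigma d(S)+\tfrac12 d(S)^2 .$$

We have $\Lambda(S^*)=0$ and, by (1),

$$\Lambda(S)\ge\tfrac14 d(S)^2.\tag{2}$$

Thus a set of small loss has almost the same weight as $S^*$.

An assortment is *ordered* if, for some $0\le k\le n$, it consists of the $k$ products of highest revenue or of the $k$ products of lowest preference weight. Ties are broken in a fixed way.

**Proposition 2.** *Let $\lambda>0$, and suppose that no ordered assortment is optimal for (NLAPP). Let $S^*$ be optimal, and let $\bar V$ be the power of two with $V(S^*)\le\bar V<2V(S^*)$. Set*

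$$w_k=\frac{v_k}{\bar V},\qquad p_k=\frac{r_kv_k}{64\bar\gamma^2\lambda\bar V},\qquad \rho=\frac{\sqrt\varepsilon}{8\bar\gamma}.$$

*Then there is a $\sigma$ such that $(S^*,\sigma)$ is a supported pair and every $S$ with $\Lambda(S)\le\rho^2/4$ is an $\varepsilon$-solution at $\lambda$.*

*Proof.* See Appendix. □

The algorithm knows neither $S^*$ nor $\sigma$. The next result shows that it does not need them.

**Theorem 2.** *Given $w$, $p$ and $\rho\in(0,1)$, a list of $\tilde O(1/\rho)$ sets can be computed in expected time $\tilde O(n+\rho^{-7/4})$ with the following property. For each fixed supported pair, with probability at least $1/2$, the list contains a set of loss at most $\rho^2/4$.*

Here $\tilde O$ hides powers of $\log(n/\rho)$. Lists are stored with pointers. The weight and profit of each member are available, and any one member can be written out in time $\tilde O(n+1/\rho)$.

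*Proof of Theorem 1.* Apply Proposition 1 with $\varepsilon/2$ in place of $\varepsilon$. For each nest and each tested $\lambda$, try the $O(\log(nU))$ possible values of $\bar V$. For each value, run Theorem 2 a logarithmic number of times. Among the resulting sets and the ordered assortments, select one maximizing $f(\cdot,(1-\varepsilon/2)\lambda)$.

By Proposition 2 and a union bound, all selected assortments are $(\varepsilon/2)$-solutions with probability at least $9/10$. Finally, $\rho^{-7/4}=O((\bar\gamma^2/\varepsilon)^{7/8})$. □

## 3. Subproblem analysis and list construction

This section proves Theorem 2. The analysis refers to a fixed supported pair $(S^*,\sigma)$, which the algorithm never uses.

For a power of two $L\ge2$, let $b$ be the power of two in $[16\log_2L,\,32\log_2L)$. Take the least $L$ with $b/L\le\rho$, and put $\delta=1/L$. Then $L=\tilde O(1/\rho)$, and it suffices to reach loss $b^2\delta^2/4$.

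### 3.1. Revenue thresholds

Discard the products with $w_k>1$, and call those with $w_k\le\delta$ *light*. For $q\in\{1,2,4,\dots,L/2\}$, *class $q$* consists of the products with $1/(2q)<w_k\le1/q$. The set $S^*$ contains fewer than $2q$ products of class $q$.

Let $e_k=p_k/w_k$ be the scaled revenue of product $k$. For each multiple $\theta$ of $1/q$ in $[-1,1]$, define

$$K_1(q,\theta)=\{k\text{ in class }q: e_k>\theta+1/q\},\qquad \bar K(q,\theta)=\{k\text{ in class }q:|e_k-\theta|\le1/q\}.$$

Call $\theta$ *admissible* if $|K_1(q,\theta)|\le2q$. Let $J(q,\theta)\ge1$ be the least power of two that is at least $\min\{|\bar K(q,\theta)|,2q\}$.

**Proposition 3.** *For each class $q$:*

*i) If $\theta$ is a grid value nearest to $\sigma$, then it is admissible. Moreover, the products of $S^*$ in class $q$ are those of $K_1(q,\theta)$ together with at most $J(q,\theta)$ products of $\bar K(q,\theta)$.*

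*ii) The sum of $J(q,\theta)$ over admissible $\theta$ is $O(q)$.*

*Proof.* i) Apply (1) to $S^*$ with one product added or removed. This gives $e_k\le\sigma+w_k/4$ for $k\notin S^*$, and $e_k\ge\sigma-w_k/4$ for $k\in S^*$. Since $|\theta-\sigma|\le1/(2q)$ and $w_k\le1/q$, the claim follows.

ii) Let $\theta_0$ be the smallest admissible value. The at most three values in $[\theta_0,\theta_0+2/q]$ contribute at most $2q$ each. For larger $\theta$, we have $\bar K(q,\theta)\subseteq K_1(q,\theta_0)$, a set of size at most $2q$. Each product lies in at most three sets $\bar K(q,\theta)$. Finally, $J\le2|\bar K|+1$ and there are $2q+1$ grid values. □

### 3.2. Samples

Fix a real $\theta$, a spacing $\tau>0$ and an integer $\ell\ge1$. The *score* of a set $Y$ at $t$ is

$$p(Y)-\theta w(Y)-(w(Y)-t)^2 .$$

A *$(\theta,\tau,\ell)$-sample* of a list $\mathcal A$ is a sublist with at most $2\ell+1$ members and the following property. For each $t\in\{-\ell\tau,\dots,-\tau,0,\tau,\dots,\ell\tau\}$, it contains a member whose score at $t$ is within $3\tau^2$ of the best score in $\mathcal A$.

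After adding $t^2$, scores are affine in $t$. Hence a sample of an explicit list is obtained from an upper envelope of lines in time $\tilde O(|\mathcal A|+\ell)$.

**Proposition 4.** *Let $\mathcal A$ be a list of subsets of $N'\subseteq N$, and let $S$ satisfy $X:=S\cap N'\in\mathcal A$. Suppose that*

$$w(X)+\tfrac12|\sigma-\theta+d(S)|\le\ell\tau.\tag{3}$$

*Then any $(\theta,\tau,\ell)$-sample of $\mathcal A$ contains a set $Y$ such that replacing $X$ by $Y$ increases $\Lambda(S)$ by at most $\frac72\tau^2$.*

*Proof.* Put $s=\sigma-\theta+d(S)$ and $\tilde p=p-\theta w$. By (3), some grid point $t$ satisfies $|2(w(X)-t)-s|\le\tau$. Let $Y$ be the member of the sample for $t$, and let $\Delta=w(Y)-w(X)$. Comparing scores gives

$$\tilde p(Y)-\tilde p(X)\ge2(w(X)-t)\Delta+\Delta^2-3\tau^2 .$$

The loss therefore changes by

$$\tilde p(X)-\tilde p(Y)+s\Delta+\tfrac12\Delta^2\le\tau|\Delta|-\tfrac12\Delta^2+3\tau^2\le\tfrac72\tau^2.\qquad\square$$

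### 3.3. Two merging procedures

For nonempty lists $\mathcal A$ and $\mathcal B$ on disjoint sets of products, let $\mathcal A\oplus\mathcal B=\{X\cup Y:X\in\mathcal A,\ Y\in\mathcal B\}$. Our first procedure samples this list without forming it.

**Proposition 5.** *If all members of $\mathcal A$ and $\mathcal B$ have weight at most $\ell\tau$, then a $(\theta,\tau,\ell)$-sample of $\mathcal A\oplus\mathcal B$ can be computed in expected time $\tilde O(|\mathcal A|+|\mathcal B|+\ell^{5/3})$. The output is always correct.*

*Proof.* See Appendix. □

For the second procedure, view each set as a point $(w,p)$. Split $\mathcal A$ and $\mathcal B$ into *cells* according to $\lfloor w/\delta\rfloor$. For each pair of nonempty cells $\mathcal A'$ and $\mathcal B'$, keep one set for each vertex of the upper convex hull of $\mathcal A'\oplus\mathcal B'$. Let $\mathrm{Hull}(\mathcal A,\mathcal B)$ be the list of all sets kept.

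The hull for a pair is obtained by merging the edges of the two cell hulls in order of slope, in time $O(|\mathcal A'|+|\mathcal B'|)$. If all weights are at most $\omega$, where $\omega\ge\delta$, then the size and the computing time of $\mathrm{Hull}(\mathcal A,\mathcal B)$ are

$$\tilde O\big((\omega/\delta)(|\mathcal A|+|\mathcal B|)\big).\tag{4}$$

**Proposition 6.** *Let $N_1,\dots,N_j$ be disjoint. Suppose that $\mathcal A_u\oplus\mathcal B_u$ is a list of subsets of $N_u$ containing $S\cap N_u$, for each $u$. Then all the sets $S\cap N_u$ can be replaced by members of $\mathrm{Hull}(\mathcal A_u,\mathcal B_u)$ with a total increase in loss of at most $\delta^2/2$, whatever the value of $j$.*

*Proof.* For each $u$, take a pair of cells that produces $S\cap N_u$. The vertices kept for this pair have weights in an interval of length $2\delta$. Some convex combination of them has the weight of $S\cap N_u$ and at least its profit.

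Now choose one convex combination for each $u$, maximizing total profit while keeping the total weight unchanged. This linear program has $j+1$ equality constraints. In a basic optimal solution, every $u$ therefore uses a single vertex, except possibly one $u$ that mixes two.

Resolve this mixture at random. The expected profit does not decrease, the expected weight is unchanged, and the weight has variance at most $\delta^2$. The expected increase in loss is thus at most $\delta^2/2$. □

### 3.4. Algorithmic details

**Algorithm 1: List construction**

1. Sort the light products by nonincreasing $e_k$. Let $\mathcal A_0$ contain all prefixes of weight at most 2, including the empty one.
2. For each class $q$ and each admissible $\theta$, put $J=J(q,\theta)$ and $Q=b^3JL/q$, and do the following.
   - Assign the products of $\bar K(q,\theta)$ independently and uniformly to $J$ groups.
   - For each group, run $b$ independent trials. A trial assigns the products of the group independently and uniformly to $b^2$ buckets. The list of a bucket contains the empty set and its singletons.
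   - Merge the buckets of each trial along a complete binary tree. Unite the $b$ resulting lists of each group. Then merge the $J$ groups along a complete binary tree. Use the node rule below throughout.
3. For each class $q$, let $\mathcal A_q$ contain the empty set and all sets $K_1(q,\theta)\cup Y$, where $\theta$ is admissible and $Y$ is in the root list for $(q,\theta)$.
4. Starting from $\mathcal A_0$, merge in the lists $\mathcal A_q$ one at a time by Proposition 5, with parameters $(0,\delta,b^3L)$. Return the last list.

*Node rule.* At height $\log_2a$ above the buckets, where $a\in\{1,2,4,\dots,Jb^2\}$, set

$$j=\frac{Jb^2}{a},\qquad \tau=\frac{\delta}{\lceil\sqrt j\,\rceil},\qquad \ell=\frac Qj\,\lceil\sqrt j\,\rceil,\qquad\text{so that}\quad \ell\tau=\frac{ba}{q}.$$

A bucket keeps a $(\theta,\tau,\ell)$-sample of its list. A higher node, whose children have lists $\mathcal A$ and $\mathcal B$, keeps

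- a $(\theta,\tau,\ell)$-sample of $\mathcal A\oplus\mathcal B$, computed by Proposition 5, if $j\le\sqrt Q$;
- a $(\theta,\tau,\ell)$-sample of $\mathrm{Hull}(\mathcal A,\mathcal B)$, if $j>\sqrt Q$.

A set at this height contains at most $a$ products, so its weight is at most $a/q$. The sets of $\mathcal A_q$ have weight at most $2+2b^2$. There are at most $b/16$ classes, so all sets in Step 4 have weight at most $b^3/2$.

*Proof of Theorem 2.*

*Running time.* After sorting each class by $e_k$, the sets $K_1$ are prefixes and the sets $\bar K$ are blocks. Fix $(q,\theta)$. A given height has at most $bj$ nodes, with $j\le Q$, and $\ell\le2Q/\sqrt j$. The lists of their children have size $\tilde O(Q/\sqrt j)$.

- The buckets cost $\tilde O(|\bar K(q,\theta)|+Q^{3/2})$.
- A height with $j\le\sqrt Q$ costs $\tilde O(j(Q/\sqrt j)^{5/3})=\tilde O(j^{1/6}Q^{5/3})=\tilde O(Q^{7/4})$.
- A height with $j>\sqrt Q$ costs $\tilde O(j\cdot(Q/j)\cdot(Q/\sqrt j))=\tilde O(Q^{7/4})$, by (4) with $\omega=\ell\tau$.

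By Proposition 3, the values $Q$ of a class sum to $\tilde O(L)$. Each product lies in at most three sets $\bar K$. Hence Step 2 takes time $\tilde O(n+L^{7/4})$, and each $\mathcal A_q$ has size $\tilde O(L)$. Step 4 takes time $\tilde O(n+L^{5/3})$ and returns $\tilde O(L)$ sets.

*Separating trials.* For each class, consider only the value $\theta$ of Proposition 3(i). At most $J$ products of $S^*$ are distributed among its $J$ groups. A given group receives $b$ or more of them with probability at most $1/b!\le2^{-b}$. If it receives fewer, each trial places them in distinct buckets with probability at least $1/2$.

There are at most $2L$ such groups over all classes. With probability at least $1-4L2^{-b}\ge1/2$, each of them has a separating trial. Assume this, and fix one separating trial per group. For each class, we obtain a binary tree with exactly $j$ nodes at height $\log_2a$, and these nodes hold disjoint sets of products.

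*Transforming $S^*$ into a member of the output.* Start from $S=S^*$. We modify $S$ in stages, and verify at the end that its loss never exceeds $b^2\delta^2/4$. By (2), this bound ensures $|d(S)|\le b\delta$ at every step.

First consider the light part of $S$. The fractional prefix of the same weight has at least the same profit. It is a mixture of at most two consecutive members of $\mathcal A_0$, whose weights differ by at most $\delta$. As in Proposition 6, one of them can replace the light part at a loss of at most $\delta^2/8$.

Next, treat the classes one at a time, each from the buckets upward. Initially, the part of $S$ in each bucket belongs to the list of that bucket. On reaching a higher node, the part of $S$ at that node belongs to $\mathcal A\oplus\mathcal B$. If $j>\sqrt Q$, first apply Proposition 6 to the whole height. Then apply Proposition 4 to the $j$ nodes in turn. Condition (3) holds because

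$$\frac aq+\frac12\Big(\frac1{2q}+b\delta\Big)\le\frac aq+\frac{1+b}{4q}\le\frac{ba}q .$$

The part of $S$ at each node now belongs to the list kept there. The loss has grown by at most $\delta^2/2+\frac72j\tau^2\le4\delta^2$. After the root, the part of $S$ in class $q$ belongs to $\mathcal A_q$.

Finally, apply Proposition 4 to each merge of Step 4. Condition (3) holds since $b^3/2+(1+b\delta)/2\le b^3$. Each merge adds at most $4\delta^2$, and afterwards $S$ belongs to the output list.

Since $J\le L$ and $b\ge16$, each class accounts for at most $\log_2L+2\log_2b+2\le11b/16$ heights and final merges. The loss is therefore at most

$$\frac{\delta^2}8+4\delta^2\cdot\frac b{16}\cdot\frac{11b}{16}\le\frac{b^2\delta^2}4$$

at every step, as required. □

## 4. Lower bounds

In Subset Sum, we are given positive integers $a_1,\dots,a_n\le B$ and ask whether some subset sums to $B$. Abboud et al. [1] proved that, under SETH, for every $c<1$ there is an $\eta>0$ such that this problem cannot be solved in time $O(B^c2^{\eta n})$. We use SETH in its version for randomized algorithms, in the usual word RAM model. The first construction below is a quantitative form of the reductions in [11, 2].

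**Proposition 7.** *Assume SETH. Even for one nest, no scheme finds a $(1-\varepsilon)$-optimal assortment in time $\varepsilon^{-c}$ times a polynomial in the input length, in any of the following cases:*

*i) $\gamma=2$ and $c<1/2$;*

*ii) $\gamma$ is an integer given in binary and $c<1$;*

*iii) $\gamma=1$, the assortment must satisfy a space constraint, and $c<1$.*

*Proof.* Let $2\le\gamma\le B$, $v_0=0$ and $V_0=1/(\gamma-1)$. Create one product with weight $1/2$ and revenue 2. For each $k$, add a product with weight $a_k/(2B)$ and revenue 0.

An assortment with positive revenue contains the first product. If its other products correspond to a subset with sum $X$, it earns $1/\psi(V)$, where

$$V=\frac{B+X}{2B},\qquad \psi(V)=V+\frac{V^{1-\gamma}}{\gamma-1}.$$

The function $\psi$ is convex, with minimum $\psi(1)\le2$. For $|V-1|\le1/(2B)$, we have $\psi''(V)=\gamma V^{-\gamma-1}\ge\gamma/e$. Hence $X\ne B$ implies

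$$\psi(V)\ge\psi(1)+\frac{\gamma}{8eB^2}\ge\psi(1)\Big(1+\frac{\gamma}{44B^2}\Big).$$

With $\varepsilon=\gamma/(100B^2)$, a $(1-\varepsilon)$-optimal assortment thus has $X=B$ whenever this is possible. Taking $\gamma=2$ proves i), and taking $\gamma=B$ proves ii).

For iii), give product $k$ revenue 1, weight $a_k$ and size $a_k$. Let $v_0=0$, and let both $V_0$ and the capacity equal $B$. The revenue is $X/(B+X)$ with $X\le B$, so $\varepsilon=1/(2B)$ distinguishes $X=B$ from $X<B$. □

## 5. Conclusion

For bounded dissimilarity parameters, the unconstrained AOPNL has a randomized approximation scheme that is near-linear in the number of products and sublinear in $1/\varepsilon$. Under SETH, neither of these two restrictions can be removed.

We have not determined the best exponent, which under SETH lies between $1/2$ and $7/8$ for fixed $\bar\gamma\ge2$. A faster version of Proposition 5 would lower the upper end. The scheme has not been implemented, and its logarithmic factors are large. Whether the thresholds and hull merges of Section 3 can speed up the branch-and-bound method of [2] remains to be tested.

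## Appendix A.

*Proof of Proposition 2.* Dividing revenues by $\lambda$, we may assume $\lambda=1$. The empty set is ordered, so $V^*:=V(S^*)>0$. Put $R^*=R(S^*)$ and $c=f(S^*,1)$. Optimality implies

$$R(S)\le\Gamma(V(S))\quad\text{whenever }V(S)>0,\qquad\text{where }\Gamma(V)=V+cV^{1-\gamma},$$

with equality at $S^*$. Let $\beta=(\gamma-1)c(V^*)^{-\gamma}$ and $\mu=1-\beta$. Then $\Gamma'(V)=1-\beta(V/V^*)^{-\gamma}$ and $\Gamma'(V^*)=\mu$. We distinguish three cases.

i) Suppose $\beta\le0$, so that $\Gamma$ is concave. The ordered assortment $T=\{k:r_k\ge\mu\}$ maximizes $R-\mu V$.

We first check that $V(T)>0$. Otherwise $v_0=0$ and all $r_k<\mu$, so $R^*<\mu V^*$. But $v_0=0$ gives $c\ge f(\emptyset,1)=0$, and then $R^*-\mu V^*=\gamma c(V^*)^{1-\gamma}\ge0$, a contradiction.

Now $R(T)\ge R^*+\mu(V(T)-V^*)\ge\Gamma(V(T))$. Hence $T$ is optimal, contrary to the hypothesis.

In the remaining cases $\beta>0$, so $\Gamma'$ is increasing and less than 1. For $k\notin S^*$, we have $R^*+r_kv_k\le\Gamma(V^*+v_k)$. Thus $r_k$ is at most the average of $\Gamma'$ on $[V^*,V^*+v_k]$. In particular, $r_k<1$.

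ii) Suppose $\beta>2\bar\gamma$. For $x\ge1$, we have $x^{-\gamma}\ge\max\{0,1-\bar\gamma(x-1)\}$, so $\int_1^2x^{-\gamma}dx\ge1/(2\bar\gamma)$. A product $k\notin S^*$ with $v_k\le V^*$ would then satisfy

$$r_k\le1-\beta\int_1^2x^{-\gamma}dx<0,$$

which is impossible. Hence $S^*=\{k:v_k\le V^*\}$ is ordered, again contrary to the hypothesis.

iii) Therefore $0<\beta\le2\bar\gamma$. Write $\Delta=V-V^*$. For $\Delta\ge-V^*/(2\bar\gamma)$,

$$\Gamma''(V)=\frac{\gamma\beta}{V^*}\Big(\frac V{V^*}\Big)^{-\gamma-1}\le\frac{2\bar\gamma^2}{V^*}\Big(1-\frac1{2\bar\gamma}\Big)^{-2\bar\gamma}\le\frac{8\bar\gamma^2}{V^*}.$$

In this range, it follows that

$$\Gamma(V)\le R^*+\mu\Delta+4\bar\gamma^2\Delta^2/V^*.\tag{5}$$

If instead $V=V(S)$ has $\Delta<-V^*/(2\bar\gamma)$, then $R(S)\le R^*+V^*$, because products outside $S^*$ have revenue below 1. Also $\mu\Delta\ge-V^*$ and $8\bar\gamma^2\Delta^2/V^*\ge2V^*$. In both ranges, we conclude that

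$$R(S)\le R^*+\mu\Delta+8\bar\gamma^2\Delta^2/V^*.$$

Divide by $64\bar\gamma^2\bar V$, and use $\Delta=\bar Vd(S)$ and $\bar V<2V^*$. This gives (1) with $\sigma=\mu/(64\bar\gamma^2)\in[-1,1]$. Clearly $w(S^*)\le1$.

Finally, let $\Lambda(S)\le\rho^2/4$. By (2), $|\Delta|\le\rho\bar V\le V^*/(4\bar\gamma)$. Hence (5) applies and $V(S)\ge V^*/2$. Multiplying the bound on the loss by $64\bar\gamma^2\bar V$ yields

$$R(S)\ge R^*+\mu\Delta+\frac{32\bar\gamma^2\Delta^2}{\bar V}-\frac{\varepsilon\bar V}4\ge\Gamma(V(S))-\varepsilon V(S).$$

This is equivalent to $f(S,1-\varepsilon)\ge c$. □

*Proof of Proposition 5.* Replace $w$ by $w/\tau$ and $p$ by $(p-\theta w)/\tau^2$. We may thus assume $\tau=1$ and $\theta=0$. Shift the profits in each list so that their maximum is zero. For integers $x,y,z\in[-\ell,\ell]$, define

$$F(x)=\max_{X\in\mathcal A}\{p(X)-2(w(X)-x)^2\},\qquad G(y)=\max_{Y\in\mathcal B}\{p(Y)-2(w(Y)-y)^2\},$$

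and let $H(z)$ be the best score at $z$ in $\mathcal A\oplus\mathcal B$. All these values lie in $[-9\ell^2,0]$. We compute $F$ and $G$, with maximizers, as envelopes of lines.

For $x+y=z$ and $w,w'\in[0,\ell]$,

$$2(w-x)^2+2(w'-y)^2=(w+w'-z)^2+(z+w-w'-2x)^2.\tag{6}$$

If $x$ is an integer nearest to $(z+w-w')/2$, then $x,y\in[-\ell,\ell]$ and the last term is at most 1. Put

$$u(x,y)=\lfloor F(x)\rfloor+\lfloor G(y)\rfloor,\qquad T(z)=\max_{x+y=z}u(x,y).$$

By (6), $H(z)-3\le T(z)\le H(z)$. Moreover, if $(x,y)$ attains $T(z)$, the union of the maximizers for $F(x)$ and $G(y)$ has score at least $T(z)$ at $z$. It therefore suffices to find such a pair for every $z$. Let $h=\lceil\ell^{1/6}\rceil$.

*Step 1: piecewise linear approximations.* Consider any envelope $E(x)=\max\{p-\alpha(w-x)^2\}$, with $\alpha\in\{1,2\}$ and weights in $[0,2\ell]$. The weight $w_x$ of a maximizer is nondecreasing in $x$. We can thus cut the integers of $[-\ell,\ell]$ into $O(\ell/h)$ intervals on which both $\lfloor x/h\rfloor$ and $\lfloor w_x/h\rfloor$ are constant.

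On an interval starting at $x_0$, the parabola of the maximizer at $x_0$ lies below $E(x)$ by at most $2\alpha(w_x-w_{x_0})(x-x_0)\le4h^2$. It differs from its tangent at $x_0$ by at most $2h^2$. Rounding the slope of the tangent and its value at $x_0$ to integers changes it by at most $h$. So, on each interval, $E$ is within $7h^2$ of an affine function with integer coefficients.

Applying this to $F$ and $G$ gives piecewise affine functions $\tilde F$ and $\tilde G$. It also gives sublists $\mathcal A'$ and $\mathcal B'$ of size $O(\ell/h)$, whose envelopes are within $4h^2$ of $F$ and $G$.

Compute the best score $H'(z)$ in $\mathcal A'\oplus\mathcal B'$ for all $z$ directly, in time $\tilde O(\ell^2/h^2)$. By (6), $H-8h^2-1\le H'\le H$. Applying the same approximation to $H'$ gives $\tilde H$. With $D=16h^2$, we have

$$|\tilde H(z)-T(z)|\le D,\qquad|\tilde F(x)+\tilde G(y)-u(x,y)|\le D.$$

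Call an integer $c$ a *candidate for $z$* if $|c-\tilde H(z)|\le D$. Then $T(z)$ is a candidate for $z$.

*Step 2: counting modulo a prime.* Choose a uniformly random prime $\pi\in[100h^4,200h^4]$. Multiply the polynomials

$$\sum_x\xi^{x+\ell}\zeta^{\lfloor F(x)\rfloor\bmod\pi}\qquad\text{and}\qquad\sum_y\xi^{y+\ell}\zeta^{\lfloor G(y)\rfloor\bmod\pi}$$

by the fast Fourier transform, in time $\tilde O(\ell h^4)$. For every $z$ and every candidate $c$, this gives the number of pairs with $x+y=z$ and $u(x,y)\equiv c\pmod\pi$. Since $\pi>2D$, a pair is counted for at most one candidate.

Call a counted pair *false* if $u(x,y)\ne c$. For a false pair, $c-u(x,y)=\nu\pi$ with $\nu\ne0$. As $c-u(x,y)\ge c-T(z)\ge-2D>-\pi$, we have $\nu\ge1$. Every false pair therefore yields an integer solution $(x,y,\nu)$ of

$$|\tilde H(x+y)-\tilde F(x)-\tilde G(y)-\nu\pi|\le2D,\qquad\nu\ge1.\tag{7}$$

For fixed $(x,y)$, there is at most one such $\nu$. Its existence requires $\pi$ to divide one of at most $4D+1$ positive integers of size $O(\ell^2)$, which do not depend on $\pi$. Each of them has $O(1)$ prime factors above $h^4\ge\ell^{2/3}$, and $\pi$ is drawn from $\Omega(h^4/\log(2h))$ primes. The expected number of solutions of (7) is thus $\tilde O(\ell^2D/h^4)=\tilde O(\ell^2/h^2)$.

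*Step 3: removing the false pairs.* The boundaries between the intervals of $\tilde F$, $\tilde G$ and $\tilde H$ define $O(\ell/h)$ lines in the $(x,y)$-plane. Their arrangement has $O(\ell^2/h^2)$ faces. Hence only $O(\ell^2/h^2)$ triples of intervals contain some $(x,y,x+y)$. We enumerate them by scanning, for each interval $I$ of $\tilde F$ and $I'$ of $\tilde G$, the intervals of $\tilde H$ that meet $I+I'$.

For one triple, the solutions of (7) are the integer points of a polytope in $\mathbb R^3$, given by $O(1)$ inequalities with $O(\log 2\ell)$-bit coefficients. In fixed dimension, integer feasibility is decidable in time polynomial in the encoding length [15]. Bisecting a bounding box and discarding infeasible halves therefore lists these points in polylogarithmic time per point, plus polylogarithmic time per triple.

For each listed solution, evaluate $u(x,y)$. If the pair is false, subtract it from its count. We now know, for each $z$ and each candidate $c$, the exact number of pairs with $x+y=z$ and $u(x,y)=c$. The largest candidate with a positive count is $T(z)$.

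*Step 4: recovering the pairs.* We use random sampling, as in [18]. For $i=0,\dots,\lceil\log_2(2\ell+1)\rceil$, retain each $x$ independently with probability $2^{-i}$. Repeat the multiplication and the subtraction for the retained indices, once with coefficients 1 and once with coefficients $x$.

This gives the number of retained pairs that attain $T(z)$, and the sum of their first coordinates. When the number is one, the sum identifies the pair. For each $z$, this happens for some $i$ with probability bounded away from zero. Thus $O(\log 2\ell)$ rounds suffice for all $z$ in expectation.

The total expected time is $\tilde O(|\mathcal A|+|\mathcal B|+\ell h^4+\ell^2/h^2)=\tilde O(|\mathcal A|+|\mathcal B|+\ell^{5/3})$. □
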